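\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\blame}{\operatorname{blame}}
\allowdisplaybreaks

\title{Privacy Filtering by Measured Loss: A Polynomial-Time Filter
for Subsampled Mechanisms with Computable Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Existing realisation-level privacy filters evaluate the privacy loss on every pair of neighbouring databases. We give a filter that evaluates mechanisms only on the database it holds. Requests may be fully adaptive. Each is run on a fresh random cohort containing a fraction $1/B$ of the records, where $B$ is at least polylogarithmic, and we assume that its output can be sampled and its likelihood evaluated. No sensitivity bound or privacy parameter is needed. The filter is $(1,\delta)$-differentially private on all databases, even when the mechanisms are not private. It runs in polynomial time, with a near-linear number of likelihood evaluations per round. With high probability, it returns exactly the unfiltered answers for as long as large losses are rare and each record's accumulated mean squared loss stays below $B^2$ divided by a polylogarithmic factor. This budget is optimal up to that factor, and the number of rounds enters it only through a logarithm. The filter may discard a few records and redraw an answer. We show that an efficient black-box filter that can only halt cannot achieve the same guarantee over a large record domain.
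\end{abstract}

\section{Introduction}

A model trained on sensitive data consults that data many times, and each step depends on the results of earlier steps. Differential privacy (DP) charges every step for the most it could reveal about any database. That charge is often far above what the step reveals about the database in use. It may also be infinite or unknown, as for an unclipped gradient or a statistic supplied as code.

A privacy filter decides during the interaction how long it can safely continue \cite{RRUV,FZ}. Pan \cite{Pan} and Taylor, Vippathalla and Coon \cite{TVC,TVC2} base this decision on realised privacy loss. Taylor et al.\ identify computation as the main obstacle to using their filter: its check ranges over all databases, all their neighbours and all allowable next requests. The natural shortcut is to measure losses only on the actual data, where they can be much smaller \cite{Wang,Thudi}. However, the measurements are themselves sensitive, so acting on them directly does not give DP.

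In this work, we show that measured losses can replace worst-case bounds in adaptive composition, in polynomial time and with a worst-case DP guarantee. Our setting is that of federated learning and minibatch training, where every request is run on a fresh random cohort. Suppose there are $N$ records and at most $H$ rounds, and let $m=\Theta(\log(NH/\delta))$. Let the sampling rate be $1/B$, with $B$ at least a constant times $m^5$. We prove the following.
\begin{itemize}
\item The filter is $(1,\delta)$-DP for all mechanisms that can be sampled and whose likelihoods can be evaluated. It makes $O(Nm^7)$ calls per round, all on records of the actual database (Theorem~\ref{thm:privacy}).
\item With high probability, it leaves the interaction unchanged while large losses are rare and every record's accumulated mean squared loss is below $\Lambda=\Theta(B^2/m^8)$ (Theorem~\ref{thm:utility}). No filter can offer $\Lambda=110B^2$ (Proposition~\ref{prop:optimal}).
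\item A black-box filter that can only halt must search a sizeable part of the record domain, or it is likely to stop within $O(B)$ rounds even on constant mechanisms (Proposition~\ref{prop:halt}).
\end{itemize}
One consequence concerns $H$ adaptively chosen black-box statistics of $n$ records. If each typically moves by $1/n$ when one actual record is swapped for another, then $\tilde O(n+\sqrt{nH})$ records suffice to release them all with noise $1/\sqrt n$. Sample-and-aggregate \cite{NRS} with advanced composition uses $\tilde O(n\sqrt H)$ records.

The closest earlier methods certify one release at a time. Propose-test-release \cite{DL,RZW} needs a tractable distance to instability, or a private bound on the data-dependent loss. Ghazi et al.\ \cite{Ghazi} test the privacy loss of a general mechanism on sub-databases, but their algorithm is inefficient. Sampling sensitivities is efficient, but gives only random DP \cite{RA}. Private black-box evaluation has been studied for a real-valued statistic \cite{LRSS,SS}, a monotone statistic \cite{BLMS} and a high-dimensional function \cite{AAS}. Composing such certificates incurs a fixed cost in every round, however little the round reveals. The main difficulty in our result is to avoid this cost.

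\section{Privacy Filtering}

The database $x$ is an array with $n$ rows and $B$ columns. Each of its $N=nB$ \emph{cells} holds a record from a domain $\mathcal X$. Neighbours $x\sim x'$ differ in one cell. A \emph{cohort} $s\in[B]^n$ selects one cell from each row, and $x_s\in\mathcal X^n$ lists the selected records. Poisson sampling at rate $1/B$ is the special case in which each row has one real record and $B-1$ blanks.

In round $t\le H$, the analyst submits a mechanism, chosen in the light of all earlier answers. It is a family of probability densities $p_t(\cdot\mid z)$, $z\in\mathcal X^n$, with respect to a common measure. A \emph{call} either draws from $p_t(\cdot\mid z)$ or evaluates $p_t(y\mid z)$. We assume that calls are exact, and we assume nothing else about the mechanism.

In the \emph{unfiltered interaction}, each round draws a fresh uniform cohort $s$ and releases $y_t\sim p_t(\cdot\mid x_s)$. A \emph{filter} takes the place of this procedure. In each round it releases an answer, possibly the failure symbol $\bot$, or halts for good. We write $T$ for the number of rounds answered.

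\begin{definition}
A filter is $(\epsilon,\delta)$-DP if $P_x(\mathcal S)\le e^\epsilon P_{x'}(\mathcal S)+\delta$ for every adaptive analyst, all $x\sim x'$ and every measurable set $\mathcal S$ of transcripts. A transcript contains the requests, the answers and $T$.
\end{definition}

\subsection{Mechanism-Level Privacy Accounting}

A mechanism-level filter is given a privacy guarantee for each request, valid on all inputs, and combines these guarantees \cite{RRUV,FZ,Regehr}. For example, consider Gaussian mechanisms with small worst-case ratios $\mu_t$ of sensitivity to noise. Subsampled composition gives $(1,\delta)$-DP while $\sum_t\mu_t^2$ is of order $B^2/\log(1/\delta)$ \cite{Abadi}. The individual filter of \cite{FZ} keeps one account per record, but its charges still take the worst case over all other records. We aim for nearly the same budget with no worst case in the charges.

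\subsection{Realisation-Level Privacy Accounting}

Draw a uniform cohort $s$ and an output $y\sim p_t(\cdot\mid x_s)$. Obtain $s'$ by redrawing row $j$ of $s$ uniformly. The realised loss of this swap is
\[
l=\log\frac{p_t(y\mid x_s)}{p_t(y\mid x_{s'})}\in(-\infty,\infty].
\]
We measure its size by $\tanh^2(l/2)\le\min\{l^2/4,1\}$. For the cell $i=(j,b)$, let
\begin{equation}\label{eq:v}
v_t(i)=\E[\tanh^2(l/2)\mid s_j=b]+\E[\tanh^2(l/2)\mid s'_j=b].
\end{equation}
Let $\gamma_t=P(|l|>2/5)$, where the row $j$ is now also uniform. Both quantities involve only the actual database and the request actually made.

Write $\Hel(p,p')=\int(\sqrt p-\sqrt{p'})^2$. With $l=\log(p/p')$, we will use
\begin{equation}\label{eq:hel}
\Hel(p,p')\le\int\frac{(p-p')^2}{p+p'}=\int(p+p')\tanh^2(l/2)\le2\Hel(p,p').
\end{equation}

It is tempting to measure these losses and halt when they grow large. This fails for every halting rule, because one unusual record can dictate the round in which the filter must halt. Call a filter \emph{halting-only} if it draws each cohort and output as in the unfiltered interaction, and then either releases that output or halts. Its decision may use the database, the output and calls on any inputs.

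\begin{proposition}\label{prop:halt}
Let $\mathcal X$ be finite with $|\mathcal X|\ge2$. Suppose a halting-only filter accesses mechanisms through at most $q$ calls per round, and is $(1,\delta)$-DP for all mechanisms. Let $x$ consist of identical records, and let every request output the constant $0$. Then
\[
P_x(T=H)\le e^2B\Bigl(\frac1H+\frac q{|\mathcal X|-1}\Bigr)+4B\delta .
\]
\end{proposition}
\begin{proof}
Put $a_t=P_x(T\ge t)$ and $\zeta=q/(|\mathcal X|-1)$, and fix $t$. By averaging, some record $u$ not in $x$ has probability at most $\zeta$ of being the first entry of a call in round $t$. Let $x'$ hold $u$ in cell $(1,1)$. Change request $t$ so that it outputs $\one\{z_1=u\}$.

Let $F$ be the event that $t-1$ rounds are answered and round $t$ does not release $0$. Then $P_x(F)\le a_{t-1}-a_t+\zeta$. On $x'$, round $t$ is reached with probability at least $(a_{t-1}-\delta)/e$, and its cohort contains $u$ with probability $1/B$. Privacy therefore gives
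\[
(a_H-\delta)/(eB)\le P_{x'}(F)\le e(a_{t-1}-a_t+\zeta)+\delta .
\]
Averaging over $t=1,\dots,H$ proves the claim.
\end{proof}

The case $B=1$ is the setting of \cite{TVC}. With black-box access, a search of the record domain is thus unavoidable there. Our filter escapes the bound by removing troublesome records without announcing it.

\section{A Measured-Loss Privacy Filter}

Fix $\delta\in(0,1/10]$ and a sufficiently large absolute constant $C$. Set $m=\lceil C\log(NH/\delta)\rceil$, and assume throughout that
\begin{equation}\label{eq:B}
B\ge Cm^5 .
\end{equation}
The other parameters are
\[
d=2m^2+1,\qquad k=16m^2,\qquad\theta=kd,\qquad g=56m\theta,\qquad\eta=Cm^7/B^2\le1 .
\]

\emph{Trials.} A \emph{table} $U$ has $d$ slots in each row, numbered $0,\dots,d-1$. Each slot names a cell of that row. A \emph{trial on a set $A$ of cells} fills the slots independently and uniformly from the cells of $A$ in the relevant row. Slot $0$ of each row forms a cohort $s$, and the trial's output is $y\sim p_t(\cdot\mid x_s)$. The trial then tests whether other records could have produced $y$.

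Give each cohort $\tilde s$ the weight $w(\tilde s)=p_t(y\mid x_{\tilde s})$. To \emph{update} row $j$ of a current cohort of weight $w_0>0$, take two unused slots of that row. Substituting their cells gives two candidate cohorts, of weights $w_1$ and $w_2$. The update \emph{fails} if one of the three weights exceeds the sum of the other two. Otherwise it moves to the first or second candidate with probabilities
\begin{equation}\label{eq:move}
\frac{w_0+w_1-w_2}{2w_0},\qquad\frac{w_0+w_2-w_1}{2w_0}.
\end{equation}
It never moves to a cohort of weight zero. A \emph{sweep} updates rows $1,\dots,n$ in order. A \emph{walk} starts at $s$ and makes a uniformly random number of sweeps between $1$ and $m$. The trial runs $m$ independent walks, each allotted its own $2m$ slots per row. It \emph{succeeds} if no update fails.

\emph{Charges.} Let $l_j$ be the realised loss at $y$ when row $j$ of $s$ is replaced by the cell in slot $1$. A successful trial charges $\eta\tanh^2(l_j/2)$ to each of slots $0$ and $1$ of row $j$. A failed trial charges $1$ to every slot. For a trial $\omega$, let $c(\omega,i)$ be the total charged to slots naming cell $i$. We write $i\in\omega$ if some slot names $i$.

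A \emph{batch} draws one uniform table on all cells. It runs a trial on each of the $B$ tables obtained by shifting all column indices cyclically by the same amount. Every cell occupies each slot of its row exactly once in a batch, so its total charge is at most $d$. The outputs of batches are never released.

\emph{Halting.} After the batches of round $t$, define
\begin{equation}\label{eq:LP}
D_t=\min\Bigl\{\sum_u z_u:\ z\ge0,\ \ \sum_\omega c(\omega,i)\Bigl(1-\sum_{u\in\omega}z_u\Bigr)_+\le\theta\ \text{ for every cell }i\Bigr\},
\end{equation}
where $\omega$ ranges over the trials of all batches so far. This is a linear program. Its value is the fractional number of cells whose deletion would bring every account within $\theta$.

\begin{algorithm}[ht]
\caption{Measured-loss privacy filter}\label{alg}
\DontPrintSemicolon
Set $W=\emptyset$ and $\load(i)=\blame(i)=0$ for all cells $i$. Draw $Z_0\sim\mathrm{Lap}(4)$\;
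\For{$t=1,\dots,H$}{
 Receive $p_t$\;
 \For{each of $g$ independent batches}{
  Call a trial \emph{counted} if it contains no cell of $W$. Add the charges of counted trials to the loads\;
  \If{some cell has load at least $2\theta$}{
   Let $i$ be the first such cell\;
   For each cell $u$, add $\sum_{\omega\ni u}c(\omega,i)/\load(i)$ to $\blame(u)$, summing over trials counted since the last reset\;
   Set $W=\{u:\blame(u)\ge1\}$ and reset all loads to $0$\;
  }
 }
 Draw $Z_t\sim\mathrm{Lap}(8)$. If $D_t+Z_t>m+Z_0$, \textbf{halt}\;
 If $|W|<k$, run up to $m$ fresh trials on the cells outside $W$, and release the output of the first that succeeds. If $|W|\ge k$ or none succeeds, release $\bot$\;
}
\end{algorithm}

Algorithm~\ref{alg} gives the filter. We call its loads, blames and removed set $W$ the \emph{ledger}. Blame is kept apart from load because one record can inflate the losses of others. The ledger can change greatly between neighbouring databases, and we do not try to stabilise it. We show instead that it removes few cells whenever the stable quantity $D_t$ is small.

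Several ingredients have earlier sources. Testing along a stationary Markov chain that need not mix is due to Besag and Clifford \cite{BC}; see \cite{CFMP} for tests with several trajectories. Rule \eqref{eq:move} is a rejection-free move in the spirit of \cite{ST}. Linear programs for deletion distance appear in node privacy \cite{BBDS}, as does the pairing of greedy truncation with an online private test \cite{JSW}. The analysis of blame uses the duality familiar from online covering \cite{Alon}.

\section{Privacy Guarantee}

For a trial on $A$, let $\E_A$ denote expectation and $\phi_A$ the probability of failure. Let $Q_A(y)$ be the density of the event that the trial succeeds with output $y$, so $\int Q_A=1-\phi_A$. The first proposition bounds the effect of removing a cell by the charge that the cell receives.

\begin{proposition}\label{prop:cell}
Let $\kappa=C_1m^2/B$ for a suitable absolute constant $C_1\ge1$. Fix any database and request. Suppose $A$ omits fewer than $2k$ cells, $i\in A$ and $A'=A\setminus\{i\}$. Then, for a probability density $P_A$,
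\begin{gather}
(1-\kappa)Q_{A'}\le Q_A\le(1+\kappa)Q_{A'}+e^{-m}P_A,\label{eq:point}\\
\Hel(Q_A,Q_{A'})\le\frac{54\kappa}{\eta}\E_A[c(\omega,i)]+18\kappa^2\phi_{A'}+2e^{-m}.\label{eq:second}
\end{gather}
\end{proposition}

Let $W_t$ be the removed set after the batches of round $t$, and let $A_t$ be its complement. For a fresh round-$t$ trial $\omega$ on all cells, with $A_t$ held fixed, put $\alpha_t(i)=\E[\one\{\omega\subseteq A_t\}c(\omega,i)]$.

\begin{proposition}\label{prop:ledger}
Run the ledger on any database. The requests may come from any process, provided the table and coins of each batch are independent of everything before it. Except with probability $\delta/5$, every $t$ with $D_t\le2m$ satisfies
\[
|W_t|<k,\qquad\sum_{r\le t}\alpha_r(i)\le1/B\quad\text{for every cell }i .
\]
\end{proposition}

These are proved in Appendices~\ref{app:cell} and~\ref{app:ledger}. Inside the proofs, $C_1$ and the constants hidden in $O(\cdot)$ do not depend on $C$.

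\begin{theorem}\label{thm:privacy}
Under \eqref{eq:B}, Algorithm~\ref{alg} is $(1,\delta)$-DP for every adaptive sequence of at most $H$ mechanisms. Each round makes $O(Nm^7)$ calls, all on cohorts of the actual database. The remaining work is polynomial in $N$, $H$ and $m$.
\end{theorem}
\begin{proof}
A round has at most $gB+m$ trials, each making $O(nm^2)$ calls, and one linear program of polynomial size.\footnote{We count arithmetic on likelihoods at unit cost. To give \eqref{eq:LP} short rational coefficients, round each slot charge up to a multiple of $1/(gH)$. The privacy proof uses only lower bounds on slot charges and the upper bound $1$. Rounding adds at most $2$ to any cell's total, which the proof of Theorem~\ref{thm:utility} allows for.} It remains to prove privacy.

By conditioning on its coins, take the analyst to be deterministic. Fix $x\sim x'$ differing in cell $i^*$. Each batch trial is a function of the request, the records in its table and data-independent coins. Enlarge the transcript by the tables and coins of all batches. From this enlarged transcript we can compute the ledger on both $x$ and $x'$, and primes will mark quantities for $x'$. All probabilities refer to the run on $x$. It suffices to show that the log-likelihood ratio of the enlarged transcript exceeds $1$ with probability at most $\delta$.

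\emph{Step 1: the halting decisions.} Trials that avoid $i^*$ have the same charges on $x$ and $x'$. Adding $1$ to $z_{i^*}$ therefore turns a feasible point of \eqref{eq:LP} for either database into one for the other. Hence $|D_t-D'_t|\le1$.

The transcript density is the product of a data-independent factor, the densities of the answers, and the probability of the observed halting decisions. The halting rule is AboveThreshold with privacy parameter $1/2$ \cite[Thm.~3.23]{DR}. That is, changing every $D_t$ by at most $1$ changes the probability of each pattern of decisions by a factor of at most $e^{1/2}$. We must show that the answers contribute at most $1/2$ to the log-likelihood ratio.

All the noises satisfy $|Z_t|\le m/4$, except with probability $(H+1)e^{-m/32}\le\delta/5$. On this event, $D_t,D'_t\le2m$ for all $t\le T$. Apply Proposition~\ref{prop:ledger} to both ledgers. Outside an event of probability $3\delta/5$, its conclusions hold for both at time $T$. Call this the \emph{good event}.

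On the good event, let $t\le T$ and let $A\subseteq A_t$ omit at most $2k$ cells. A uniform table lies in $A$ with probability at least $1-2kd/B\ge1/2$. Also, a failed trial charges a total of $d$ to row $1$. Thus
\begin{equation}\label{eq:hybrid}
\E_A[c(\omega,i)]\le2\alpha_t(i),\qquad
\phi_A\le\bar\phi_t:=\frac2d\sum_{b}\alpha_t\bigl((1,b)\bigr),\qquad
\sum_{t\le T}\bar\phi_t\le\frac2d .
\end{equation}
The same holds for $x'$. Call a round \emph{regular} if $|W_t|,|W'_t|<k$ and a release trial fails with probability at most $1/2$ on each database. Regularity is determined before the answer is drawn. On the good event, every answered round is regular.

\emph{Step 2: one regular round.} Write $Q_t$ for $Q_{A_t}$ on $x$, and $Q'_t$ for its counterpart on $x'$. Let $R_t,R'_t$ be their normalisations. The databases agree on the set $(A_t\cap A'_t)\setminus\{i^*\}$. This set is reached from $A_t$ by removing at most $k$ cells one at a time, and likewise from $A'_t$.

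By \eqref{eq:B} we may assume $64mk\kappa\le1$. Applying \eqref{eq:point} along the two sequences of removals gives
\[
Q_t\le e^{3k\kappa}Q'_t+r_t,\qquad r_t\ge0,\qquad\int r_t\le2ke^{-m},
\]
and the same with the databases exchanged. Integrate the exchanged inequality and use $\int Q_t\ge1/2$ and $4e^{-m}\le\kappa$. This gives $\int Q'_t\le e^{4k\kappa}\int Q_t$, so $R_t\le e^{7k\kappa}R'_t+2r_t$.

Put $X_t=\log(R_t/R'_t)$ and $\epsilon_0=8k\kappa$. Where $X_t>\epsilon_0$, we have $(1-e^{-k\kappa})R_t\le2r_t$. That set therefore has $R_t$-probability at most $8e^{-m}/\kappa\le Be^{-m}$.

In a regular round the answer is $\bot$ with probability at most $2^{-m}$, and otherwise has law $R_t$. Except with probability $H(2^{-m}+Be^{-m})\le\delta/5$, no regular round gives $\bot$ or $X_t>\epsilon_0$.

\emph{Step 3: summing over rounds.} Work on the good event. The removed sets only grow. So every cell removed in Step~2, in any round, belongs to
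\[
J=W_T\cup W'_T\cup\{i^*\},\qquad|J|<2k .
\]
By the triangle inequality for $\sqrt{\Hel}$ and Cauchy--Schwarz, $\Hel(Q_t,Q'_t)$ is at most $2k$ times the sum of $\Hel$ over the removals. Each cell of $J$ is removed at most once per database in each round. Hence \eqref{eq:second}, \eqref{eq:hybrid} and Proposition~\ref{prop:ledger} give
\[
\sum_{t\le T}\Hel(Q_t,Q'_t)\le2k\cdot2|J|\Bigl(\frac{108\kappa}{\eta B}+\frac{36\kappa^2}{d}+2He^{-m}\Bigr)
=O\Bigl(\frac{m^6}{\eta B^2}+m^4He^{-m}\Bigr).
\]
Nonzero vectors satisfy $\bigl\|a/\|a\|-b/\|b\|\bigr\|\le2\|a-b\|/\|a\|$, so $\Hel(R_t,R'_t)\le8\Hel(Q_t,Q'_t)$. Since $\eta B^2=Cm^7$, taking $C$ large ensures
\begin{equation}\label{eq:total}
192m\sum_{t\le T}\Hel(R_t,R'_t)\le1/8 .
\end{equation}

\emph{Step 4: concentration.} Let $\lambda=8m$, so that $\lambda\epsilon_0\le1$. In a regular round put $u=e^{-X_t/2}-1$. Under $R_t$, we have $\E u=-\Hel(R_t,R'_t)/2$ and $\E u^2\le\Hel(R_t,R'_t)$. Where $1+u\ge e^{-\epsilon_0/2}$, the second derivative of $(1+u)^{-2\lambda}$ is at most $6e^2\lambda^2$. Taylor's theorem gives
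\[
e^{\lambda X_t}\one\{X_t\le\epsilon_0\}\le1-2\lambda u+23\lambda^2u^2 .
\]
This also holds when $X_t>\epsilon_0$, because then $u<0$. It follows that
\[
M_t=\exp\bigl(\lambda X_t-24\lambda^2\Hel(R_t,R'_t)\bigr)\one\{X_t\le\epsilon_0\}
\]
has conditional mean at most $1$. Set $M_t=0$ for an answered round that is irregular or gives $\bot$, and $M_t=1$ for $t>T$. By Markov's inequality, $\prod_tM_t\le e^m$ except with probability $e^{-m}\le\delta/5$.

The exceptional events have total probability at most $\delta$. Outside them, \eqref{eq:total} gives $\sum_{t\le T}X_t\le m/\lambda+1/8=1/4$. The actual answer densities are $R_t$ and $R'_t$ multiplied by factors in $[1-2^{-m},1]$. These factors add at most $-H\log(1-2^{-m})\le1/4$. The answers thus contribute at most $1/2$, as required.
\end{proof}

For $\epsilon<1$, first retain $\lfloor\epsilon B/2\rfloor$ random records of each row, in random order and independently across rows. Then run the filter on the retained array, which must satisfy \eqref{eq:B}. Sampling a fraction $q$ without replacement turns $(1,\delta)$-DP into $(\log(1+q(e-1)),q\delta)$-DP \cite{BBG}. Applying this to the row in which the neighbours differ gives $(\epsilon,\delta)$-DP. Theorem~\ref{thm:utility} below then applies to the retained array, with budget $\Omega(\epsilon^2B^2/m^8)$.

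\section{Utility of the Measured-Loss Filter}

We ask how long the filter reproduces the unfiltered interaction. Set
\[
\Lambda=\frac{\theta}{4g\eta}=\frac{B^2}{224\,Cm^8},\qquad\Gamma=4gm^2N=O(m^7N).
\]

\begin{theorem}\label{thm:utility}
Assume \eqref{eq:B}. Fix a database, an analyst and $\beta>0$. In the unfiltered interaction, let $\tau$ be the largest $t\le H$ such that
\begin{equation}\label{eq:budget}
\max_i\sum_{r\le t}v_r(i)\le\Lambda,\qquad\sum_{r\le t}\gamma_r\le\beta/\Gamma .
\end{equation}
There is a coupling under which, with probability at least $1-\beta-\delta$, Algorithm~\ref{alg} gives exactly the unfiltered answers in rounds $1,\dots,\tau$.
\end{theorem}
\begin{proof}
Run the unfiltered interaction. In every round also run the $g$ batches, and extend the unfiltered cohort and output to a trial on all cells. The filter will use this as its first release trial. The event $\tau\ge t$ is determined once request $t$ is made.

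An update cannot fail if $w_1/w_0$ and $w_2/w_0$ lie in $[2/3,3/2]$, and $e^{2/5}<3/2$. By reversibility, proved in \eqref{eq:rev} below, updates never increase the joint density $B^{-n}p_t(y\mid x_s)$ of the current cohort and the output, when failed walks are discarded. The probability of failing at a given update of row $j$ is therefore at most twice the probability that a swap in row $j$ has $|l|>2/5$.

A trial has at most $m^2$ sweeps, so it fails with probability at most $2nm^2\gamma_t$. There are $gB+1$ trials per round, and $2nm^2(gB+1)\le\Gamma$. Thus some trial fails by round $\tau$ with probability at most $\beta$.

For a fixed cell $i$, let $\xi\in[0,2]$ be the sum of its terms $\eta\tanh^2(l_j/2)$ in a batch. Its conditional mean is $\bar\xi=\eta v_t(i)$. These means sum to at most $g\eta\Lambda=\theta/4$ by round $\tau$. The process $\exp\sum(\xi-(e-1)\bar\xi)/2$ is a supermartingale. So the total exceeds $\theta-2$ with probability at most $\exp(1-\theta/2+(e-1)\theta/8)\le e^{-m}$.

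Suppose that no trial fails, no total exceeds $\theta-2$, and all $|Z_t|\le m/4$. This has probability at least $1-\beta-\delta$. Then $W$ stays empty, $D_t=0$, the filter does not halt, and its first release trial succeeds in every round up to $\tau$.
\end{proof}

A round with zero loss on the actual cohorts uses none of the budget \eqref{eq:budget}, whatever the mechanism does on other records. Infinite losses are also allowed if they are rare, so no R\'enyi divergence needs to be finite. The size of the budget cannot be improved by more than a polylogarithmic factor.

\begin{proposition}\label{prop:optimal}
Let $H=3200B^2$ and $\delta\le1/10$. No $(1,\delta)$-DP filter, whatever its running time, reproduces with probability $9/10$ every interaction having all $\gamma_t=0$ and $\max_i\sum_tv_t(i)\le110B^2$.
\end{proposition}
\begin{proof}
Let $x$ be all zeros, and let $x'$ have a single $1$ in row $1$. Each request outputs a sign with mean $z_1/4$. On both databases, $|l|\le\log(4/3)<2/5$. The identity in \eqref{eq:hel} gives $v_t(i)\le1/30$, so both interactions meet the conditions.

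The average answer has mean $0$ on $x$ and $1/(4B)$ on $x'$, and variance at most $1/H$. By Chebyshev's inequality, comparing it with $1/(8B)$ identifies the database with probability at least $0.98$. On filtered answers the probability would be at least $0.88$. This contradicts $0.88\le0.12e+\delta$.
\end{proof}

Now let request $t$ be $\mathcal N(f_t(z),\sigma^2I)$, for an arbitrary vector-valued function $f_t$. Its likelihood is computed by evaluating $f_t$. Put $\mu=\|f_t(x_s)-f_t(x_{s'})\|/\sigma$. The two Gaussians have $\Hel=2(1-e^{-\mu^2/8})$, and $l\sim\mathcal N(\mu^2/2,\mu^2)$. By \eqref{eq:hel} and the Gaussian tail bound,
\begin{equation}\label{eq:gauss}
v_t\bigl((j,b)\bigr)\le\E[\min\{\mu^2/2,2\}\mid s_j=b],\qquad
\gamma_t\le P\Bigl(\mu>\frac1{10\sqrt m}\Bigr)+e^{-m}.
\end{equation}
Up to logarithmic factors, this is the usual subsampled Gaussian budget, with each record's mean squared influence in place of the worst-case sensitivity. It covers unclipped gradients, and losses that couple the examples in a minibatch.

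\begin{corollary}
Assume \eqref{eq:B}, $n\ge100m$, $H\le n\Lambda$ and $\beta\le1$. Suppose that, on the actual database, every requested $f_t$ satisfies $\|f_t(x_s)-f_t(x_{s'})\|\le1/n$ except with probability $\beta/(\Gamma H)$ over a random swap. Take $\sigma=1/\sqrt n$. With probability at least $1-\beta-2\delta$, the filter gives the unfiltered answers to all $H$ requests. It is $(1,\delta)$-DP whether or not the supposition holds.
\end{corollary}
\begin{proof}
Outside the exceptional swaps, $\mu\le1/\sqrt n\le1/(10\sqrt m)$. Conditioning on a cell multiplies the exceptional probability by at most $N$. So \eqref{eq:gauss} gives $\sum_tv_t(i)\le H/(2n)+2N\beta/\Gamma\le\Lambda$ and $\Gamma\sum_t\gamma_t\le\beta+\delta$. Apply Theorems~\ref{thm:privacy} and~\ref{thm:utility}.
\end{proof}

The conditions on $B$ are met with $N=O(m^5n+m^4\sqrt{nH})$ records. For $H\ge n$ this is, up to logarithmic factors, what the Gaussian mechanism uses to answer $H$ averages of known bounded functions with the same noise.

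\section{Discussion and Future Direction}

For adaptive requests on random cohorts, a data handler can enforce worst-case DP using only losses measured on the records in hand. The search over databases and future requests in \cite{TVC} is not needed, nor is any prior privacy analysis of the mechanisms. Some restriction on cohort size is to be expected: even for one black-box statistic, evaluating on nearly all the data forces a large number of calls \cite{SS}.

The result has three limitations. First, the constants and logarithmic powers are large, so the guarantee is asymptotic and we make no claim of a gain at practical sizes. Second, the sampler and the likelihood must describe the same mechanism. A request can be a long computation on one cohort, but its likelihood must be computable. Third, every request receives a fresh cohort, and losses are squared before they are added. The filter therefore gains nothing from cancellation between rounds.

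We have not resolved the case in which one cohort serves all rounds of an external analyst. Whether that case admits a polynomial-time filter with polylogarithmic overhead is a natural next question.

\appendices
\section{Proof of Proposition~\ref{prop:cell}}\label{app:cell}

Write $i=(j,b)$, and let $B_j\ge B/2$ be the number of cells of $A$ in row $j$. All cohorts below lie in $A$. Fix $y$, and let $P_A(y)=\E_s w(s)$ for uniform $s$.

\emph{Reversibility.} Let $K_j(s,s')$ be the probability that an update of row $j$ does not fail and moves from $s$ to $s'$. Set it to zero if $w(s)=0$. If $s$ and $s'$ agree outside row $j$, then \eqref{eq:move} gives
\begin{equation}\label{eq:rev}
w(s)K_j(s,s')=\frac1{B_j^2}\sum_{s''}\bigl(w(s)+w(s')-w(s'')\bigr)=w(s')K_j(s',s).
\end{equation}
The sum is over those $s''$ that agree with $s$ outside row $j$ and for which no weight exceeds the sum of the other two. The same identity holds for every row.

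A sweep has kernel $K=K_1\cdots K_n$, and $w(s)K(s,s')=w(s')K^*(s',s)$ for $K^*=K_n\cdots K_1$. Under either kernel, row $j$ ends at $b$ only if one of its two candidates is $b$. Consequently
\begin{equation}\label{eq:spread}
\sum_{s':s'_j=b}K(s,s')\le\frac4B,\qquad\sum_{s:s_j=b}w(s)K(s,s')\le\frac4Bw(s').
\end{equation}

\emph{The pointwise bound.} A walk from $s$ avoids failure with probability $f(s)$, where $f=\frac1m\sum_{r=1}^mK^r\one$. Thus $Q_A=\E_s[w(s)f(s)^m]$ and $f\le Kf+1/m$.

Let $f_0(s)$ be the probability that the walk avoids failure and none of its allotted slots names $i$. Then $f\le f_0+4m/B$. Let $\rho\le2d/B$ be the probability that the table contains $i$. The part of $Q_A$ coming from tables that avoid $i$ is
\[
G=\E_s[\one\{s_j\ne b\}w(s)f_0(s)^m]=(1-\rho)Q_{A'} .
\]

We use the following elementary bound. If $u\ge0$ and $0\le f\le u+a$ with $0\le a\le1/10$, then
\begin{equation}\label{eq:power}
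f^m\le e^{4am}u^m+e^{-m}.
\end{equation}
Indeed, either $f\le1/e$, or $u\ge1/4$ and so $f\le(1+4a)u$.

For $s_j\ne b$, \eqref{eq:power} gives $f(s)^m\le e^{16m^2/B}f_0(s)^m+e^{-m}$. For $s_j=b$, put $u(s)=\sum_{s':s'_j\ne b}K(s,s')f_0(s')$. The first part of \eqref{eq:spread} gives
\[
f(s)\le u(s)+\frac4B+\frac{4m}B+\frac1m\le u(s)+\frac2m .
\]
By \eqref{eq:power} and Jensen's inequality,
\[
f(s)^m\le e^8\sum_{s':s'_j\ne b}K(s,s')f_0(s')^m+e^{-m}.
\]
Multiply by $w(s)$, average over $s$, and use the second part of \eqref{eq:spread}. Together, the two cases give
\begin{equation}\label{eq:dom}
G\le Q_A\le\Bigl(e^{16m^2/B}+\frac{4e^8}B\Bigr)G+e^{-m}P_A\le(1+\kappa)G+e^{-m}P_A .
\end{equation}
Here $C_1$ is chosen so that the last step holds and $\rho\le\kappa$. This proves \eqref{eq:point}.

\emph{The second-order bound.} Draw a table $U$ on $A$. Obtain $U'$ by redrawing from $A'$ every slot that names $i$. Then $U'$ is uniform on $A'$ and independent of the event $I=\{i\in U\}$. Let $q_U(y)$ be the density of success with output $y$, given the table $U$. Define
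\[
a=\E[\one_Iq_U]=Q_A-G,\qquad a'=\E[\one_Iq_{U'}]=\rho Q_{A'},\qquad
h=\E\bigl[\one_I(\sqrt{q_U}-\sqrt{q_{U'}})^2\bigr].
\]
Then $Q_A-Q_{A'}=a-a'$, and the triangle inequality in $L^2$ gives $(\sqrt a-\sqrt{a'})^2\le h$. By \eqref{eq:dom}, $a\le\kappa Q_{A'}+e^{-m}P_A$ and $a'\le\kappa Q_{A'}$.

Where $e^{-m}P_A<\kappa Q_{A'}$, it follows that
\[
(\sqrt{Q_A}-\sqrt{Q_{A'}})^2\le\frac{(a-a')^2}{Q_{A'}}\le\frac{2(a+a')h}{Q_{A'}}\le6\kappa h .
\]
Elsewhere, the left side is at most $|a-a'|\le2e^{-m}P_A$. Therefore
\begin{equation}\label{eq:h}
\Hel(Q_A,Q_{A'})\le6\kappa\int h+2e^{-m}.
\end{equation}

Let $p$ and $p'$ be the output densities for the cohorts of $U$ and $U'$. Since $q_U\le p$, we have $\Hel(q_U,p)\le\int(p-q_U)$, which is the failure probability given $U$. The same holds for $U'$. Passing through $p$ and $p'$ gives
\[
\int h\le3\bigl(P(I\text{ and the trial on }U\text{ fails})+\E\Hel(p,p')+\rho\phi_{A'}\bigr).
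\]
The first term in the bracket is at most $\E_A[c(\omega,i)]$.

For the second term, $p\ne p'$ only when slot $0$ names $i$. The replacement is then uniform over the other $B_j-1$ cells of the row. Slots $0$ and $1$ are each charged at least $\eta\tanh^2(l_j/2)$, so the charges to $i$ cover both directions of this swap. By \eqref{eq:hel},
\[
\E_A[c(\omega,i)]\ge\eta(1-1/B_j)\E\Hel(p,p')\ge\frac\eta2\E\Hel(p,p').
\]
Hence $\int h\le9\E_A[c(\omega,i)]/\eta+3\kappa\phi_{A'}$. Substituting into \eqref{eq:h} proves \eqref{eq:second}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:ledger}}\label{app:ledger}

We first exclude two unlikely events, and then argue deterministically.

For a set $V$ of $k$ cells, call a batch \emph{crowded} if one of its trials contains at least $m$ cells of $V$. In a uniform table, the number of slots naming cells of $V$ is a sum of independent indicators with mean $kd/B\le1$. It reaches $m$ with probability at most $1/m!\le e^{-m}$. So a batch is crowded with probability at most $Be^{-m}$. Imagine all $gH$ tables drawn in advance. The probability that some $V$ has $k$ crowded batches is at most $(NgHBe^{-m})^k\le\delta/10$.

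Next fix a cell. Let $\xi\in[0,d]$ be its counted charge in a batch, and $\bar\xi$ the conditional mean of this charge. By convexity, the conditional mean of $e^{-\xi/d}$ is at most $1-(1-1/e)\bar\xi/d\le e^{-\bar\xi/(2d)}$. Hence $\exp\sum(\bar\xi/2-\xi)/d$ is a supermartingale. By Ville's inequality, except with probability $Ne^{-m}\le\delta/10$,
\begin{equation}\label{eq:ville}
\sum\bar\xi\le2\sum\xi+2dm
\end{equation}
for all cells and all initial sequences of batches. Assume from now on that neither exceptional event occurs.

\emph{There are few resets.} Suppose $D_t\le2m$, and let $z$ attain \eqref{eq:LP}. Consider a reset in one of the first $t$ rounds, triggered by a cell $i$ with load $L\ge2\theta$. Sum over the trials counted since the previous reset. Feasibility of $z$ gives
\[
\sum_\omega c(\omega,i)\sum_{u\in\omega}z_u\ge L-\theta\ge L/2 .
\]
So this reset raises $\sum_uz_u\blame(u)$ by at least $1/2$. Each increment of blame is at most $1$, and a cell in $W$ receives no further blame. Thus $\blame(u)<2$ always, and $\sum_uz_u\blame(u)\le4m$. There have been at most $8m$ resets.

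\emph{Few cells are removed.} Suppose $W_t$ contains a set $V$ of $k$ cells, whose total blame is then at least $k$. A reset adds $\sum_\omega c(\omega,i)|\omega\cap V|/L$ to this total. Batches that are not crowded contribute at most $m$ per reset. Each crowded batch contributes at most $dk/(2\theta)=1/2$, and there are fewer than $k$ of them. The total is therefore less than $8m^2+k/2=k$, a contradiction. So $|W_t|<k$.

\emph{Expected charges are small.} A load never exceeds $2\theta+d$. Each cell's total counted charge through round $t$ is therefore at most $(8m+1)(2\theta+d)\le27m\theta$. By \eqref{eq:ville}, its conditional means sum to at most $56m\theta=g$.

Each of the $g$ batches in round $r$ starts with a removed set contained in $W_r$. Its conditional mean charge to cell $i$ is thus at least $B\alpha_r(i)$. Hence $gB\sum_{r\le t}\alpha_r(i)\le g$, which completes the proof.\hfill$\square$

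\end{document}
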